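# Uniform Convergence of Arbitrary Order for Tailored Finite Point Operator Networks on Interface Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The physics-informed tailored finite point operator network (PI-TFPONet) of Du et al. learns the coefficients of local basis functions from a loss that contains only jumps. Its error estimate, $Ch^2+C\sqrt{\text{loss}}$, was derived in one dimension. We prove the estimate $Ch^k+C\sqrt{\text{loss}}$ for every order $k$ and in every dimension, using a new local basis of bounded size and a reweighted jump loss. We also prove that the minimum of the loss is $O(h^{2k})$. For smooth interfaces the mesh is quasi-uniform, the error is measured in a balanced broken $H^2$ norm, and the constants are uniform in a separate perturbation parameter for each subdomain. An $H^1$ version holds on polygons with arbitrary interface junctions. Explicit examples show that the original estimate fails without reweighting, and that the original two-dimensional basis cannot converge in the broken $H^2$ norm.

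## 1 Introduction

Elliptic interface problems are difficult for neural operators. Their solutions jump across the interface, and small diffusion creates thin layers beside it. Du et al. (2024) address this with PI-TFPONet. A network outputs the coefficients of local approximate solutions, and training penalizes only the mismatch between neighbouring cells. For the sum $\mathcal L$ of squared mismatches, their main theorem states
$$\|u_\theta-u\|_{H^2,\,\mathrm{broken}}\le Ch^2\big(\|f\|_{L^2}+\|g_D\|_\infty+\|g_N\|_\infty\big)+C\sqrt{\mathcal L}.\tag{1}$$
Their second theorem states the same bound in the energy norm, uniformly in a small diffusion coefficient $\varepsilon$.

This estimate has order two, and its proof is one-dimensional. The energy norm of a layer tends to zero with $\varepsilon$, so the uniform version says little about layers. Moreover, the constant in front of $\sqrt{\mathcal L}$ cannot be independent of $h$ (Section 5). This paper corrects (1) and strengthens it in order, dimension and norm.

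### 1.1 Contributions

- For smooth interfaces in any dimension, we prove an estimate of any order $k$, valid for every network output (Theorem 1). It is uniform in both singular perturbation and contrast. The mesh does not resolve the layers, and the number of coefficients and collocation points per cell is bounded.
- We prove the corresponding estimate on polygons, with corner layers and interface junctions, on shape-regular meshes independent of $\varepsilon$ (Theorem 2).
- In both cases we prove that the loss can be reduced to $O(h^{2k})$.
- In the original setting of one dimension, $f\in L^2$ and two coefficients per cell, we obtain every order (Theorem 3).

### 1.2 Related Works

**Tailored finite point solvers.** The method for interface problems is due to Huang (2009). Xiao et al. (2026) use the four-exponential basis of Du et al. on varying domains, and analyse shape dependence and encodings. High order in one dimension has a long history: see Pruess (1973), Ixaru (1984) and Gartland (1987). Our one-dimensional basis is a constant perturbation series in the sense of Ixaru.

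**Singular perturbation solvers.** We use the layer expansions of Vishik and Lyusternik (1957), the enrichment idea of Han and Kellogg (1982), and a strengthened form of the balanced norm of Lin and Stynes (2012). For analytic data, $hp$ methods converge exponentially on anisotropic layer-resolving meshes (Melenk and Xenophontos 2014; Faustmann and Melenk 2016), also for transmission problems (Nicaise and Xenophontos 2011). Ma and Melenk (2022) obtain uniform convergence on coarse subdomains, even for rough coefficients, by solving local PDEs and eigenproblems. These results concern Galerkin solutions. Our basis consists of a bounded number of exponential polynomials per cell, and our bound holds for arbitrary coefficients in that basis.

**Trefftz and residual-based solvers.** Least-squares matching of local solutions appears in Monk and Wang (1999). Extracting local solutions and a particular solution by a singular value decomposition is the embedded Trefftz idea of Lehrenfeld and Stocker (2022). Gómez et al. (2026) apply it to reaction–diffusion on anisotropic meshes. Losses that control the error through volume residuals are studied by Qiu, Dahmen and Chen (2026). Our stability proof uses a discrete form of the Dirichlet–Neumann splitting for high contrast, as in Caloz, Dauge and Péron (2009).

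To our knowledge, no earlier result gives parameter-uniform convergence of arbitrary order from a jump-only loss in more than one dimension.

## 2 Preliminary

### 2.1 Interface Problems

Let the interface $\Gamma$ divide a bounded domain $\Omega\subset\mathbb R^d$ into finitely many subdomains $\Omega_i$, and put $\Sigma=\Gamma\cup\partial\Omega$. We consider
$$\begin{aligned}&Lu:=-\nabla\cdot(a\nabla u)+bu=f\quad\text{in }\Omega\setminus\Gamma,\\ &[u]|_\Gamma=g_D,\qquad[a\partial_{\mathbf n}u]|_\Gamma=g_N,\qquad u|_{\partial\Omega}=0.\end{aligned}\tag{2}$$
On $\Omega_i$ we have $a=\delta_i^2\alpha$, so $\delta_i^2$ plays the role of $\varepsilon$. The fixed functions $\alpha>0$ and $b\ge0$ are smooth on each $\overline{\Omega_i}$. We work in either of two regimes.

- **(R)** All $\delta_i=1$. We set $u_0=0$.
- **(S)** $\min b>0$, and the $\delta_i\in(0,1]$ are arbitrary. We set $u_0=f/b$.

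Write $U=u-u_0$ and $f_0=f-Lu_0$, so that $LU=f_0$. Let $\delta_\Gamma$ be the larger of the two parameters adjacent to a piece of $\Gamma$. With piecewise norms, the size of the data is
$$N=\|f\|_{C^s}+\|g_D\|_{C^s}+\|g_N/\delta_\Gamma\|_{C^s}.$$
The scaling of $g_N$ reflects that a unit flux jump creates a layer of height about $1/\delta_\Gamma$.

Fix an order $k\ge1$. Meshes are face-to-face and fitted to $\Sigma$. Each cell $K$, scaled by $1/h_K$, is the image of a reference simplex or cube under a map that is uniformly bounded in $C^2$ together with its inverse.

**Smooth geometry.** Here $\Sigma$ is a disjoint union of smooth closed hypersurfaces (points if $d=1$), and $h_K=h$ for all cells.

**Polygonal geometry.** Here $d=2$, the sets $\Omega$ and $\Omega_i$ are Lipschitz polygons, and all $\delta_i$ equal one number $\delta$. We take $g_D=0$; jump and boundary values that come from a piecewise smooth function are first removed by subtracting that function. Let $r_K$ be the maximum over $K$ of the distance to the set of polygon vertices. For a fixed $\beta\in(0,1)$, we use shape-regular triangles with the usual corner grading
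$$h_K\simeq h\,r_K^{1-\beta/(4k)}.$$

Both kinds of mesh have $O(h^{-d})$ cells and are independent of the $\delta_i$. For $K\subset\Omega_i$, define
$$\delta_K=\delta_i,\qquad\ell_K=\min(h_K,\delta_K),\qquad\lambda_K=\delta_K/\ell_K.$$
Put $\xi_K=\min(1,r_K/\delta)$ in polygonal geometry and $\xi_K=1$ in smooth geometry. On a face $F$, the numbers $\delta_F,\lambda_F,\xi_F$ are the maxima over the adjacent cells. We omit subscripts when they are clear.

### 2.2 Prior Physical Information

**One dimension.** Suppose $\alpha=1$. Let $b_K$ be the value of $b$ at the midpoint of $K$, and let $b_K+q_K$ be its Taylor polynomial of degree $k-1$ there. Let $A_1,A_2$ span the kernel of $L_K=-\delta_K^2\partial_x^2+b_K$. Let $G_K$ be the explicit Dirichlet Green operator of $L_K$ on $K$. The local approximate solutions are
$$H_K(c_1A_1+c_2A_2+G_Kf),\qquad H_K=\sum_{j=0}^{k-1}(-G_Kq_K)^j.\tag{3}$$

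**Two dimensions and above.** The following construction also applies when $d=1$. For $K\subset\Omega_i$, let $x_K$ be a point of $\partial\Omega_i$ nearest to $K$. Set $\mu_K=\sqrt{b/\alpha}\,(x_K)$, with values taken from $\Omega_i$. Choose coordinates $(y,\rho)$ centred at $x_K$ as follows.

- In smooth geometry, $\rho$ is the distance to $\Sigma$, and $y$ is the tangent-plane coordinate of the foot point.
- In polygonal geometry, $y$ runs along a side containing $x_K$, and $\rho$ runs along its inward normal.

With $m=k+1$, define
$$W_K=\mathbb P_m(y,\rho)+\operatorname{span}\big\{y^\nu\rho^je^{-\mu_K\rho/\delta_K}:\ |\nu|\le m,\ 0\le j\le3m+2\big\}.\tag{4}$$
In smooth geometry, cells farther than a fixed small distance $\rho_0$ from $\Sigma$ use Cartesian coordinates and $W_K=\mathbb P_m$.

## 3 Methods

**Definition of the reconstruction.** Write $\|\cdot\|_K$ for the $L^2(K)$ norm and $\bar R$ for the mean of $R$ over $K$. Residuals are measured by
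$$\|R\|_Y^2=\lambda_K^{-4}\|R\|_K^2+\|\bar R\|_K^2.$$
Let $\sigma_j$ and $\phi_j$ be the singular values and orthonormal right singular vectors of $L:(W_K,\|\cdot\|_K)\to Y$. They come from a matrix eigenproblem of bounded size that does not involve the data. For a fixed threshold $\tau>0$, set
$$T_K=\operatorname{span}\{\phi_j:\sigma_j\le\tau\},\qquad P_KR=\sum_{\sigma_j>\tau}\sigma_j^{-2}(R,L\phi_j)_Y\,\phi_j.$$
The network outputs coefficients $c=(c_{K,j})$, and the reconstruction is
$$u_\theta|_K=u_0+P_Kf_0+\sum_{\sigma_j\le\tau}c_{K,j}\phi_j.\tag{5}$$
We write $W_h$ and $T_h$ for the corresponding spaces of discontinuous functions on $\Omega$.

**Loss function.** Set $g_D=g_N=0$ on faces outside $\Gamma$. On boundary faces, set $[v]=v$ and omit flux terms. On each face choose points $X_F\subset\overline F$ and positive weights $\pi_x$ that integrate $1$, $[v]^2$ and $[a\partial_{\mathbf n}v]^2$ exactly for all $v\in W_h$. These continuous functions span a space of bounded dimension, so a bounded number of points suffices by Carathéodory's theorem. For $d=1$, each face is one point of weight one.

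For $n=1,2$, define
$$\mathcal L_n(v)=\sum_F\sum_{x\in X_F}\pi_x\Big(\lambda_F^{2n-1}\big|[v]-g_D\big|^2+\lambda_F\,\xi_F^{2-\beta}\,\delta_F^{-2}\big|[a\partial_{\mathbf n}v]-g_N\big|^2\Big)(x).\tag{6}$$
Let $J_n(v)$ be the same expression with zero data and exact face integrals. On $W_h$, it coincides with (6) for zero data.

**Network architecture.** The theorems hold for any architecture. The loss has the form $|\mathbf Ac-\mathbf r|^2$, where $\mathbf A$ is independent of the data. The vector $\mathbf r$ consists of $O(h^{-d})$ local linear functionals of the data. Given the input $\mathbf r$, the single network $\operatorname{ReLU}(\mathbf A^+\mathbf r)-\operatorname{ReLU}(-\mathbf A^+\mathbf r)$ minimizes the loss for all data simultaneously.

## 4 Theoretical Results

With derivatives taken cell by cell, define
$$\|v\|_{n,D}^2=\sum_{j=0}^n\|\delta^jD^jv\|_{L^2(D)}^2,\qquad\|v\|_n^*=\Big(\sum_i\delta_i^{-1}\|v\|_{n,\Omega_i}^2\Big)^{1/2}.$$
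A layer $e^{-\rho/\delta_i}$ has starred norm of order one. In regime (R), $\|\cdot\|_2^*$ is the norm in (1). For $a=\varepsilon$, the norm $\|\cdot\|_1^*$ is equivalent to $\varepsilon^{-1/4}$ times the energy norm of Du et al.

Constants may depend on $k$, the geometry, $\alpha$, $b$, $\beta$ and the mesh regularity. **They never depend on $h$, the $\delta_i$, the data or the network output.** In Theorems 1 and 2, $C$ also depends on $\tau$.

### 4.1 Uniform Convergence for Smooth Interfaces

**Theorem 1.** *Consider smooth geometry in dimension $d\ge1$, in regime (R) or (S), and let $k\ge1$. There are $s=s(k,d)$ and $\tau_0,h_0>0$ with the following property. For $\tau\le\tau_0$ and $h\le h_0$, every reconstruction (5) satisfies*
$$\|u_\theta-u\|_2^*\le Ch^kN+C\sqrt{\mathcal L_2(u_\theta)}.$$
*Moreover, $\min_c\mathcal L_2(u_\theta)\le Ch^{2k}N^2$.*

**Proof sketch.** Two reconstructions differ by an element of $T_h$. A contrast-uniform stability estimate bounds such an element by its jumps and its residual, and the threshold $\tau$ lets us absorb the residual. It then suffices to find one reconstruction with small error and small loss. We obtain it by splitting $U$ into a smooth part and a layer, and expanding the layer in the tangential variables only. All proofs are given in full in the Appendix.

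### 4.2 Uniform Convergence for Polygonal Interfaces

At corners and junctions, $u$ need not be piecewise $H^2$, so we use the first-order norm.

**Theorem 2.** *Consider polygonal geometry, in regime (R) or (S). There is $\beta_0\in(0,1)$, depending only on the geometry, $\alpha$ and $b$, with the following property. For $k\ge1$ and $0<\beta\le\beta_0$, there are $s=s(k)$ and $\tau_0,h_0>0$ such that, for $\tau\le\tau_0$ and $h\le h_0$, every reconstruction (5) satisfies*
$$\|u_\theta-u\|_1^*\le Ch^kN+C\sqrt{\mathcal L_1(u_\theta)}.$$
*Moreover, $\min_c\mathcal L_1(u_\theta)\le Ch^{2k}N^2$.*

No compatibility of $f$ or $g_N$ is required at the vertices. The hypotheses cover both two-dimensional test equations of Du et al.

### 4.3 Convergence for Square-Integrable Sources

**Theorem 3.** *Let $d=1$, $\alpha=1$, $k\ge1$ and $f\in L^2(\Omega)$, in regime (R) or (S). There is $h_0>0$ such that, for $h\le h_0$, every $u_\theta$ of the form (3) on each cell satisfies*
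$$\|u_\theta-u\|_2^*\le Ch^k\big(\|f\|_0^*+\|g_D\|_\infty+\|g_N/\delta_\Gamma\|_\infty\big)+C\sqrt{\mathcal L_1(u_\theta)}.$$
*Exactly one coefficient vector has zero loss.*

**Remark.** In regime (R) we have $\mathcal L_1=h^{-1}\mathcal L$. Theorem 3 is then (1) with $h^k$ in place of $h^2$ and with the factor $h^{-1/2}$ in front of $\sqrt{\mathcal L}$. The next section shows that this factor is necessary.

## 5 Explicit Examples

The weights are tested with $a=1$, $b=0$ and zero data, so that $u=0$.

### 5.1 One-Dimensional Settings

On a uniform mesh of $(0,1)$, the reconstructions of Du et al. and those in (3) are exactly the piecewise affine functions.

The nodal interpolant of $x(1-x)$ has no value jumps and has derivative jumps of size $2h$. Hence $\mathcal L\le4h$, while its $L^2$ norm tends to $1/\sqrt{30}$. So neither (1) nor its energy-norm version holds for all network outputs with $C$ independent of $h$. The original proof adds one estimate per node, which makes the constant depend on the number of nodes.

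The sawtooth equal to $x-x_{j-1}$ on $(x_{j-1},x_j)$ has no derivative jumps. It has $\mathcal L=h$ and derivative one. Both weights $h^{-1}$ in Theorem 3 are therefore sharp in regime (R).

### 5.2 Two-Dimensional Settings

Suppose a fixed interior region is tiled by squares of side $h$. Harmonic quadratics belong to $T_K$ there.

The bilinear interpolant $v$ of a fixed smooth bump has no value jumps. It satisfies $\sum_F\|[\partial_{\mathbf n}v]\|_F^2\le Ch$ and $\|v\|_2^*\ge c$. So the flux weight must be at least of order $h^{-1}$.

Next let $v$ be the cellwise harmonic conjugate of one bilinear hat function, normalized to vanish at cell centres. Its normal derivatives are tangential derivatives of the hat, so they do not jump. Also $\sum_F\|[v]\|_F^2\le Ch$ and $\|D^2v\|^2\ge ch^{-2}$. So the value weight must be at least of order $h^{-3}$. These are the weights of $\mathcal L_2$ in regime (R).

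Finally, the two-dimensional reconstruction of Du et al. is a combination of $1,e^{\pm\mu x},e^{\pm\mu y}$ on each cell. Its mixed derivative vanishes. Its broken $H^2$ error is therefore at least $\|\partial_x\partial_yu\|_{L^2}$, for every mesh and every choice of coefficients.

## 6 Conclusion

A loss made only of pointwise jumps controls the error to any order, uniformly in the layer widths, on meshes that do not resolve the layers. For smooth interfaces this holds in every dimension and for arbitrary contrast. Changing both the original weights and the original two-dimensional basis is necessary for the $H^2$ result.

For $d\ge2$ we require piecewise smooth data, and we have not optimized $s$. Theorem 2 assumes a common perturbation parameter. The analysis assumes exact cell integrals and does not address the convergence of an optimizer. We report no numerical experiments.

## Appendix: Additional Theoretical Results

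The operator $L$ acts cell by cell, and unmarked norms are $L^2$ norms.

By *classical regularity* we mean the following result (McLean 2000, Chapter 4). Consider a uniformly elliptic problem with piecewise smooth coefficients, near an interior point, a smooth interface, or a smooth Dirichlet or Neumann boundary. The piecewise $H^{j+2}$ norm of a solution on a ball is bounded by norms on a larger ball. These are its own $H^1$ norm and the $H^j$, $H^{j+3/2}$ and $H^{j+1/2}$ norms of the source, value data and flux data.

### A.1 Local Estimates

Let $\Pi$ be the $L^2(K)$ projection onto functions that are affine in the local coordinates.

**Lemma 1.** *For $w\in W_K$ and $z\in H^2(K)$,*
$$\ell^j\|D^jw\|_K\le C\|w\|_K\qquad(j\le2),\tag{7}$$
$$\|z\|_{\partial K}^2+\ell^2\|\nabla z\|_{\partial K}^2\le C\ell^{-1}\big(\|z\|_K^2+\ell^4\|D^2z\|_K^2\big),\tag{8}$$
$$\|\Pi z\|_{2,K}+\lambda^2\|z-\Pi z\|_K\le C\|z\|_{2,K},\qquad\lambda\|z-\bar z\|_K\le C\|z\|_{1,K}.\tag{9}$$

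*Proof.* Divide the local coordinates by $\ell$. Then $w$ solves
$$\partial_{y_i}^{m+1}w=0,\qquad\partial_\rho^{m+1}(\partial_\rho+\mu')^{3m+3}w=0,\qquad\mu'=\mu_K\ell/\delta\in[0,C].$$
The solution space is finite-dimensional and translation invariant. Its basis normalized by initial values depends continuously on $\mu'$, including at $\mu'=0$. By compactness, the $C^2$ norm on a ball of fixed radius is uniformly bounded by the $L^2$ norm on a concentric ball of any other fixed radius.

For every $x\in K$, the set $K\cap B(x,C\ell)$ contains a ball of radius $c\ell$. Hence
$$\ell^{2j}|D^jw(x)|^2\le C\ell^{-d}\int_{K\cap B(x,C\ell)}w^2.$$
Integration over $K$ gives (7).

Inequality (8) is the scaled trace and interpolation inequality, valid because $\ell\le h_K$. If $\lambda=1$, then (9) follows from (7). Otherwise $\lambda=\delta/h_K$, and (9) follows from Poincaré's inequality, applied once or twice in local coordinates, and from (7). ∎

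**Lemma 2.** *For sufficiently small $\tau$, the following hold with $C$ independent of $\tau$.*

*(a) For each $w\in W_K$ there is $\zeta\in W_K$ such that $w+\zeta\in P_Kf_0+T_K$ and*
$$\|\zeta\|_K\le C\tau^{-1}\lambda^{-2}\|Lw-f_0\|_K.$$

*(b) Each $v\in T_K$ satisfies*
$$\|Lv\|_K\le C\tau^{1/3}\|v\|_{2,K},\qquad|(Lv,v)_K|\le C\tau^{1/3}\|v\|_{1,K}^2.$$

*Proof.* Suppose $\lambda>1$, and let $\rho_1$ be a value of $\rho$ on $K$. Since $|\nabla\rho|=1$ and $h_K\le\lambda^{-1}$,
$$L\big((\rho-\rho_1)^2/\delta^2\big)=-2\bar\alpha+O(\lambda^{-1}).$$
So for $\lambda$ above a constant $\lambda_0$, a multiple $Q\in W_K$ of this quadratic satisfies
$$\overline{LQ}=1,\qquad|LQ-1|\le C\lambda^{-1},\qquad|Q|\le C\lambda^{-2}.$$

(a) Let $R=Lw-f_0$. Put $w'=w-\bar RQ$ if $\lambda\ge\lambda_0$, and $w'=w$ otherwise. In the first case $Lw'-f_0$ has mean zero. In both cases,
$$\|w'-w\|_K+\|Lw'-f_0\|_Y\le C\lambda^{-2}\|R\|_K.$$
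Take $\zeta=w'-w-P_K(Lw'-f_0)$. The claim follows because $w'-P_KLw'\in T_K$ and $\|P_K\|_{Y\to L^2}\le\tau^{-1}$.

(b) If $\lambda\le\tau^{-1/3}$, then $\|Lv\|_K\le\lambda^2\tau\|v\|_K\le\tau^{1/3}\|v\|_K$.

Suppose instead that $\lambda>\tau^{-1/3}\ge\lambda_0$. For any $p\in W_K$, orthogonality of the $L\phi_j$ gives $(Lv,L(v-p))_Y\le\tau\|Lv\|_Y\|v-p\|_K$. Therefore
$$\|Lv\|_Y\le\tau\|v-p\|_K+\|Lp\|_Y.$$
Choose $p=\Pi v-\overline{L\Pi v}\,Q$. We have $|\nabla L\Pi v|\le C(|\Pi v|+|\nabla\Pi v|)$. Poincaré's inequality and (9) then give
$$\overline{Lp}=0,\qquad\|Lp\|_K\le C\lambda^{-1}\|v\|_{2,K},\qquad\lambda^2\|v-p\|_K\le C\|v\|_{2,K}.$$
Thus $\|Lv\|_K\le\lambda^2\|Lv\|_Y\le C(\tau+\lambda^{-1})\|v\|_{2,K}$, which proves the first bound.

For the second bound, apply (7) to $v-\bar v$ and use (9) to get $\|v\|_{2,K}\le C\lambda\|v\|_{1,K}$. Then
$$|(Lv,v)_K|\le\|\overline{Lv}\|_K\|v\|_K+\|Lv\|_K\|v-\bar v\|_K\le C\tau^{1/3}\|v\|_{1,K}^2.\qquad∎$$

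### A.2 Stability Estimate for Smooth Interfaces

**Lemma 3.** *In smooth geometry, every $v\in W_h$ satisfies*
$$\|v\|_2^*\le C\big(\|Lv\|_0^*+J_2(v)^{1/2}\big).\tag{10}$$
*The same holds for every $v$ that is $H^2$ on each $\Omega_i$ and has $J_2(v)=0$.*

*Proof.* **Step 1: grouping the subdomains.** Suppose there is no uniform constant. Take a sequence of meshes, parameters and functions along which the ratio of the two sides diverges. After passing to a subsequence, every $\delta_i/\delta_j$ converges in $[0,\infty]$.

Group together the subdomains whose limiting ratios are finite and positive. This gives groups $D_1,D_2,\dots$, ordered by decreasing $\delta$. The constants below are uniform along the subsequence, and $o(1)$ refers to it.

**Step 2: one group.** Fix a group $D$. Its parameters are comparable to single values $\delta,\ell,\lambda$. Let $\mathcal D$ consist of the functions that are $H^2$ on each subdomain of $D$ and satisfy:

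- zero value and flux jumps on interfaces within the group;
- zero values on $\partial\Omega$ and on interfaces with earlier groups;
- zero flux on interfaces with later groups.

The operator $L:\mathcal D\to L^2(D)$ is symmetric and bijective, and
$$\|\psi\|_{2,D}\le C\|L\psi\|_D.\tag{11}$$
Indeed, the energy estimate bounds $\|\psi\|_{1,D}$. It uses $\min b>0$ in regime (S), and Poincaré's inequality in regime (R), where there is only one group. Classical regularity for the coefficient $a/\delta^2$ then bounds $\delta^2\|D^2\psi\|$.

Let $J^D$ be the analogue of $J_2$ on $D$, with only value terms on its Dirichlet boundary and only flux terms on its Neumann boundary. We claim that for every cellwise $H^2$ function $V$ there is $z\in\mathcal D$ with
$$\|z\|_{2,D}^2+\lambda^4\|V-z\|_D^2\le C\big(\|LV\|_D^2+\delta J^D(V)\big).\tag{12}$$

For $\psi\in\mathcal D$, Green's formula gives $(V,L\psi)=(LV,\psi)+\mathcal R(\psi)$. Here $\mathcal R(\psi)$ is a signed sum of the integrals $\int_F[V]a\partial_{\mathbf n}\psi$ and $\int_F[a\partial_{\mathbf n}V]\psi$ corresponding to the terms of $J^D$. Extend $\mathcal R$ to cellwise $H^2$ functions by taking traces from one fixed side of each face. By Cauchy–Schwarz and (8),
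$$\begin{aligned}|\mathcal R(\phi)|&\le C\delta J^D(V)^{1/2}\Big(\lambda^{-1}\sum_K\big(\|\phi\|_{\partial K}^2+\ell^2\|\nabla\phi\|_{\partial K}^2\big)\Big)^{1/2}\\&\le C\big(\delta J^D(V)\big)^{1/2}\big(\|\phi\|+\ell^2\|D^2\phi\|\big).\end{aligned}$$
By (7), the formula $(g,\psi)=(LV,\psi)+\mathcal R(\Pi\psi)$ defines $g\in L^2(D)$ with $\|g\|\le\|LV\|+C(\delta J^D(V))^{1/2}$. Let $z=L^{-1}g$. Then (9) and (11) give
$$|(V-z,L\psi)|=|\mathcal R(\psi-\Pi\psi)|\le C\lambda^{-2}\big(\delta J^D(V)\big)^{1/2}\|L\psi\|.$$
Since $L$ is onto, this and (11) prove (12).

**Step 3: coupling the groups.** For $v\in W_h$, let $z_i$ attain the minimum
$$\mathcal E_i=\delta_i^{-1}\min_{z\in H^2(\Omega_i)}\big(\|z\|_{2,\Omega_i}^2+\lambda_i^4\|v-z\|_{\Omega_i}^2\big).$$
Apply (7) to $v-\Pi z_i$, then (9), and then (8) to $v-z_i$. This gives
$$\delta_i^{-1}\|v\|_{2,\Omega_i}^2+\lambda_i^3\|v-z_i\|_{\partial\Omega_i}^2+\lambda_i\delta_i^2\|\nabla(v-z_i)\|_{\partial\Omega_i}^2\le C\mathcal E_i.\tag{13}$$

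Consider a component $\Gamma'$ of $\Gamma$ between $\Omega_j\subset D$ and $\Omega_i\not\subset D$. On both sides use the foot point $y\in\Gamma'$ and the distance $\rho\ge0$. Let $\chi(\rho)$ be a fixed cutoff, equal to one near zero and supported in a thin collar. We define a function $Z$ on $\Omega_j$.

*If $\Omega_i$ belongs to an earlier group,* put $Z(y,\rho)=(\chi z_i)(y,\rho\delta_i/\delta_j)$. Since $\delta_j\le\delta_i$, a change of variables gives $\delta_j^{-1}\|Z\|_{2,\Omega_j}^2\le C\mathcal E_i$. On $\Gamma'$ we have $Z=z_i$. As $\lambda_j\le\lambda_i$, (13) yields
$$\lambda_j^3\big\|v|_{\Omega_j}-Z\big\|_{\Gamma'}^2\le C\big(J_2(v)+\mathcal E_i\big).$$

*If $\Omega_i$ belongs to a later group,* put $Z(y,\rho)=-(a_i/a_j)(y)\,(\chi z_i)(y,\rho)$, where $a_i,a_j$ are the traces of $a$. For $n\le2$ we have $(\delta_i/\delta_j)^2\delta_j^n\le\delta_i^n$. Hence $\delta_j^{-1}\|Z\|_{2,\Omega_j}^2\le C(\delta_i/\delta_j)\mathcal E_i$. On $\Gamma'$ we have $a_j\partial_{\mathbf n}Z=a_i\partial_{\mathbf n}z_i$. As $\lambda_j/\lambda_i\le\delta_j/\delta_i$, (13) yields
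$$\lambda_j\delta_j^{-2}\big\|a_j\partial_{\mathbf n}(v|_{\Omega_j}-Z)\big\|_{\Gamma'}^2\le C\big(J_2(v)+(\delta_i/\delta_j)\mathcal E_i\big).$$

Now let $Z$ be the sum of these functions, whose collars are disjoint. Apply (12) to $V=v-Z$, and use $z+Z$ as a competitor in the definition of $\mathcal E_j$. Write $\mathcal E(D)$ for the sum over a group, and $\mathcal A=(\|Lv\|_0^*)^2+J_2(v)$. We obtain
$$\mathcal E(D_p)\le C\mathcal A+C\sum_{q<p}\mathcal E(D_q)+o(1)\sum_{q>p}\mathcal E(D_q).$$
Induction on $p$ gives $\sum_i\mathcal E_i\le C\mathcal A+o(1)\sum_i\mathcal E_i$. With (13), this proves (10) far enough along the subsequence, a contradiction.

For the last assertion, repeat Step 3 with $z_i=v$ and $\mathcal E_i=\delta_i^{-1}\|v\|_{2,\Omega_i}^2$. Then $v-Z\in\mathcal D$, and (11) replaces (12). ∎

### A.3 Uniform Layer Structure

**Lemma 4.** *Assume (S), and let $s=s(m,d)$ be sufficiently large. Let $B$ be a ball of fixed small radius, centred on $\Sigma$ and meeting it in one smooth sheet. Suppose that $\|u\|_B$ and the data norms on $B$ are at most $N$. Then on each side of the sheet, in the concentric ball of half the radius,*
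$$U=S+E(y,\rho/\delta),\qquad E(y,t)=\sum_{j=0}^{2m+2}e_j(y)\,t^je^{-\mu(y)t}.$$
*Here $\delta$ and $\mu=\sqrt{b/\alpha}\,|_\Sigma$ belong to that side, and*
$$\|S\|_{C^{m+1}}\le C\delta N,\qquad\|e_j\|_{C^{m+1}}\le CN.$$
*For a ball disjoint from $\Sigma$, the same holds with $E=0$.*

*Proof.* We shrink the ball finitely many times and use finitely many derivatives of the data and coefficients. Both numbers depend only on $m$ and $d$.

Suppose $V$ satisfies homogeneous interface or Dirichlet conditions. Testing with $\chi^2V$ for a cutoff $\chi$ gives the Caccioppoli inequality
$$\|V\|_{1,B'}\le C\big(\|LV\|_{B''}+\|\delta V\|_{B''}\big),\qquad B'\Subset B''.\tag{14}$$
Its constant does not depend on the contrast.

**Step 1: the traces of $U$ are uniformly smooth.** On $\partial\Omega$ the trace is $-u_0$. On $\Gamma$, the functions $[U]$ and $[a\partial_{\mathbf n}U]/\delta_\Gamma$ are bounded by $CN$, together with their derivatives. Remove both jumps by subtracting
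$$Z=\big(Z_0(y)+Z_1(y)t\big)e^{-t},\qquad t=\rho/\delta_\Gamma,$$
on the side with the larger parameter. Since $f_0=\delta^2\nabla\cdot(\alpha\nabla u_0)$, the function $V=U-Z$ satisfies $\|\partial_y^\nu LV\|\le C\delta_\Gamma^{1/2}N$. By (14), $\|V\|_{1,B'}\le C\delta_\Gamma^{1/2}N$.

Differentiate the weak equation tangentially in normal coordinates, and test with $\chi^2\partial_y^\nu V$. Classical regularity justifies this for fixed parameters. Tangential derivatives of the principal coefficients are $O(\delta^2)$ on each side. So the commutator and cutoff terms are controlled by the norms $\|\partial_y^{\nu'}V\|_{1}$ with $|\nu'|<|\nu|$:
$$\|\partial_y^\nu V\|_{1,B'}\le C\delta_\Gamma^{1/2}N+C\sum_{|\nu'|<|\nu|}\|\partial_y^{\nu'}V\|_{1,B''}.$$
By induction, the left side is at most $C\delta_\Gamma^{1/2}N$.

On the side with the larger parameter we have the trace inequality $\|\phi\|_\Sigma\le C\delta_\Gamma^{-1/2}\|\phi\|_1$. Sobolev embedding now bounds any prescribed number of derivatives of both traces of $U$ by $CN$.

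**Step 2: expansion on one side.** Fix an even integer $M>m+1+d/2$. Put $u_{j+1}=b^{-1}\nabla\cdot(\alpha\nabla u_j)$ and $S_0=\sum_{j=1}^M\delta^{2j}u_j$. Then $L(U-S_0)=\delta^{2M+2}bu_{M+1}$.

In the variables $(y,t)$ with $t=\rho/\delta$, Taylor expansion of the coefficients gives $L\sim\sum_n\delta^nL_n$, where $L_0=\alpha|_\Sigma(-\partial_t^2+\mu^2)$. On functions of the form (polynomial in $t$)$\cdot e^{-\mu(y)t}$, the operator $L_n$ raises the degree by at most $n$. Define
$$E_0=(U-S_0)|_\Sigma\,e^{-\mu t},\qquad L_0E_j=-\sum_{n=1}^jL_nE_{j-n},\quad E_j(y,0)=0\quad(j\ge1).$$
We have $L_0(pe^{-\mu t})=\alpha|_\Sigma(2\mu p'-p'')e^{-\mu t}$. By induction, we can therefore take $E_j$ to be $e^{-\mu t}$ times a polynomial in $t$ of degree at most $2j$. By Step 1, its coefficients and their required derivatives are bounded by $CN$.

The remainder $R=U-S_0-\sum_{j\le M}\delta^jE_j$ vanishes on $\Sigma$. It satisfies $\|R\|\le CN$ and $\|LR\|_{H^n}\le CN\delta^{M+1-n}$ for $n\le M$. Applying (14) $M+1$ times gives $\|R\|_{1,B'}\le CN\delta^{M+1}$.

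Apply classical regularity $M/2$ times to
$$-\nabla\cdot(\alpha\nabla R)=\delta^{-2}(LR-bR).$$
Each application costs a factor $\delta^{-2}$, so $\|R\|_{H^M}\le CN\delta$. Hence $\|R\|_{C^{m+1}}\le CN\delta$. The terms $S_0$ and $\delta^jE_j$ with $j\ge m+2$ obey the same bound. The lemma follows with $E=\sum_{j\le m+1}\delta^jE_j$. For an interior ball, omit Step 1 and the $E_j$. ∎

### A.4 Proof of Theorem 1

By Lemmas 2(b) and 3, we can choose $\tau_0$ so that
$$\|v\|_2^*\le CJ_2(v)^{1/2}\qquad(v\in T_h).\tag{15}$$
From now on constants may depend on $\tau$. We construct a reconstruction $u^\sharp$ with
$$\|u^\sharp-u\|_2^*+\mathcal L_2(u^\sharp)^{1/2}\le Ch^kN.\tag{16}$$

Assume (S). After subtracting a smooth lifting of $g_D$, the energy and trace inequalities give $\|u\|\le CN$. Apply Lemma 4 around each cell, using a ball centred at $x_K$ if $\operatorname{dist}(K,\Sigma)\le\rho_0$.

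Let $w|_K$ be the sum of two Taylor polynomials of degree $m$: that of $S$ in $(y,\rho)$ at a point of $K$, and that of $E$ in $y$ alone at $y=0$. Each $y$-derivative raises the degree in $t$ by at most one, so $w|_K\in W_K$. Since $|y|\le Ch$ on cells near $\Sigma$, Taylor's theorem gives
$$\ell^j|D^j(U-w)|\le\eta:=CNh^{m+1}\big(\delta+e^{-c\operatorname{dist}(x,\Sigma)/\delta}\big),\qquad j\le2.\tag{17}$$
In regime (R), (17) follows from classical regularity with a polynomial $w$. In both regimes,
$$\|\eta\|_\infty+\|\eta\|_0^*\le CNh^{m+1}.$$

We have $|Lw-f_0|=|L(w-U)|\le C\lambda^2\eta$. Lemma 2(a) thus gives $\zeta\in W_h$ with $\|\zeta\|_K\le C\|\eta\|_K$ such that $u^\sharp=u_0+w+\zeta$ has the form (5).

We now use $\lambda\le h^{-1}$, (7), (8), and the fact that $u$ satisfies all face conditions exactly:
$$\begin{aligned}\|u^\sharp-u\|_2^*&\le Ch^{-2}\|\eta\|_0^*,\\ \mathcal L_2(u_0+w)&\le Ch^{-3}\sum_Kh^{d-1}\|\eta\|_\infty^2\le Ch^{-4}\|\eta\|_\infty^2,\\ J_2(\zeta)&\le Ch^{-3}\sum_K\ell_K^{-1}\|\zeta\|_K^2\le Ch^{-4}(\|\eta\|_0^*)^2.\end{aligned}$$
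Since $m-1=k$, these bounds prove (16), and with it the bound on the minimal loss.

For any reconstruction, $v=u_\theta-u^\sharp$ lies in $T_h$. Exactness of the quadrature and the triangle inequality give
$$J_2(v)^{1/2}\le\mathcal L_2(u_\theta)^{1/2}+\mathcal L_2(u^\sharp)^{1/2}.$$
Together with (15) and (16), this proves the theorem. ∎

### A.5 Stability Estimate for Polygonal Interfaces

**Lemma 5.** *In polygonal geometry, for sufficiently small $\tau$, every $v\in T_h$ satisfies $\|v\|_1^*\le CJ_1(v)^{1/2}$.*

*Proof.* Put $X^2=\|v\|_{1,\Omega}^2+\delta J_1(v)$. We first show that
$$\sum_K\xi_K^{\beta-2}\|v\|_K^2\le CX^2.\tag{18}$$
Let $\tilde v$ be the continuous piecewise linear function whose nodal values average the adjacent cell means of $v$. Then $\|\tilde v\|\le C\|v\|$. The means on two cells $K,K'$ sharing an edge $F$ differ by at most $C(\|\nabla v\|_{K\cup K'}+h_K^{-1/2}\|[v]\|_F)$. Since $\delta^2/h_K\le\delta\lambda_F$, it follows that
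$$\delta^2\sum_K\big(h_K^{-2}\|v-\tilde v\|_K^2+\|\nabla\tilde v\|_K^2\big)\le CX^2.$$
This bounds the contribution of $v-\tilde v$ to (18), because $\xi_K^{\beta-2}\le1+C\delta^2/h_K^2$.

For $\tilde v$, note that $|x|^{\beta-2}$ is locally in $L^p(\mathbb R^2)$ for some $p>1$. Apply the Hölder and Sobolev inequalities at scale $\delta$ around each vertex. They bound the contribution of $\tilde v$ by $C\|\tilde v\|_{1,\Omega}^2\le CX^2$. This proves (18).

Let $\{\cdot\}$ denote the face average, or the trace on $\partial\Omega$. With suitable orientations, Green's formula reads
$$\sum_K\int_K\big(a|\nabla v|^2+bv^2\big)=\sum_K(Lv,v)_K+\sum_F\int_F\big([v]\{a\partial_{\mathbf n}v\}+[a\partial_{\mathbf n}v]\{v\}\big).$$
Lemma 1, applied to $v-\bar v$ and to $v$, gives
$$\|a\nabla v\|_{\partial K}\le C(\delta\lambda)^{1/2}\|v\|_{1,K},\qquad\|v\|_{\partial K}\le C(\lambda/\delta)^{1/2}\|v\|_K.$$
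By (18), the face sum is therefore at most $C(\delta J_1(v))^{1/2}X$.

In regime (S), the left side of Green's formula controls $\|v\|_{1,\Omega}^2$. In regime (R), we also use the broken Poincaré inequality $\|v\|^2\le C(\sum_K\|\nabla v\|_K^2+\sum_F|F|^{-1}\|[v]\|_F^2)$ of Brenner (2003). With Lemma 2(b), in both regimes,
$$X^2\le C\tau^{1/3}X^2+C\big(\delta J_1(v)\big)^{1/2}X.$$
For small $\tau$ the first term on the right is absorbed. ∎

### A.6 Proof of Theorem 2

By Lemma 5 and the last paragraph of A.4, it suffices to find a reconstruction with $\|u^\sharp-u\|_1^*+\mathcal L_1(u^\sharp)^{1/2}\le Ch^kN$.

**Step 1: a Hölder bound.** There is $\beta_0\in(0,1)$ such that
$$|u|\le CN,\qquad|u(x)-u(x')|\le CN\big(|x-x'|/\delta\big)^{\beta_0}.\tag{19}$$
To prove this, divide lengths by $\delta$. The equation becomes uniformly elliptic. Its source consists of $f$ and a density bounded by $N$ on finitely many segments.

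In regime (S), test with $e^{-2c|x-x_0|}u$ for a small fixed $c$, and use the trace inequality on lines. This bounds the $L^2$ norm of $u$ on the unit disc about any point $x_0$ by $CN$. In regime (R), the ordinary energy estimate does the same.

A bounded density $g(x_1)$ on a segment of $\{x_2=0\}$ is the divergence of the bounded field $(0,g(x_1)1_{x_2>0})$. The De Giorgi–Nash–Moser estimates bound a local Hölder norm by the local $L^2$ norm and the sup norms of such sources and fields. They hold up to a zero Dirichlet boundary satisfying a uniform exterior cone condition (Gilbarg and Trudinger 2001, Theorems 8.24–8.29). This gives (19).

**Step 2: estimates at distance $r$ from the vertices.** For dyadic $r$, put
$$\xi=\min(1,r/\delta),\qquad\omega=\min(1,\delta/r)+e^{-c\operatorname{dist}(x,\Sigma)/\delta}.$$
With the integral taken over the discs of radius $Cr$ about the vertices,
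$$\int\omega^2\le C\delta r\xi,\qquad r\xi^{\beta-1}\le Cr^\beta.\tag{20}$$
The points at distance comparable to $r$ from the vertices are covered by balls of radius comparable to $r$. We choose them so that each doubled ball either misses $\Sigma$, or is centred on a side and meets no other side. Divide lengths by $r$ in such a ball.

- If $r\ge\delta$ in regime (S), Lemma 4 applies with parameter $\delta/r$. Its hypotheses hold by (19) and because $g_N/\delta$ is invariant under the scaling.
- If $r<\delta$, or in regime (R), subtract from $u$ its value at the centre. The difference is $O(N\xi^\beta)$ by (19). It solves a uniformly elliptic problem with source $O(N\xi^2)$ and flux jump $O(N\xi)$. Classical regularity gives $|D^jU|\le CN\xi^\beta r^{-j}$ for $1\le j\le m+1$.

In both cases,
$$|U|+\delta|\nabla U|\le CN\xi^{\beta-1}\omega.\tag{21}$$

**Step 3: regular cells.** Consider the cells with $r/2<r_K\le r$, and put $\kappa=hr^{-\beta/(4k)}\simeq h_K/r$. Shape regularity gives $\kappa\le C$. For these cells,
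$$\sum_Kh_K\le Cr/\kappa,\qquad\lambda\le C(\kappa\xi)^{-1},\qquad\lambda+\xi^{2-\beta}\lambda^3\le\Lambda:=C\kappa^{-3}\xi^{-1-\beta}.$$
Neighbouring cells have comparable parameters.

Call a cell *regular* if $h_K\le c_1r_K$, where $c_1$ is a small fixed number. Such a cell lies in a ball of the kind used in Step 2, centred at $x_K$ if the cell is close to a side. Taylor expansion as in (17) gives $w\in W_K$ with
$$\ell^j|D^j(U-w)|\le\eta:=CN\kappa^{m+1}\xi^\beta\omega,\qquad j\le2.$$
Lemma 2(a) gives a correction with $\|\zeta\|_K\le C\|\eta\|_K$. Set $u^\sharp=u_0+w+\zeta$.

By (7), (8) and (20), these cells contribute to $(\|u^\sharp-u\|_1^*)^2+J_1(\zeta)$ at most
$$C\Lambda(\kappa\xi)^{-1}\delta^{-1}\int\eta^2\le CN^2\kappa^{2k}r\xi^{\beta-1}.$$
Faces adjacent only to regular cells contribute to $\mathcal L_1(u_0+w)$ at most
$$C\Lambda\,(r/\kappa)\sup\eta^2\le CN^2\kappa^{2k}r\xi^{\beta-1}.$$
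By (20), both bounds are at most $CN^2h^{2k}r^{\beta/2}$. Their sum over dyadic $r$ is at most $CN^2h^{2k}$.

**Step 4: the remaining cells.** There are boundedly many remaining cells. Each lies near a vertex $z$ and has
$$\kappa\simeq1,\qquad\lambda\simeq\xi^{-1},\qquad r\simeq r_*:=h^{4k/\beta}.$$
Take $w=0$ if $r_*\ge\delta$. Otherwise take the constant $w=U(z)$, evaluated from the subdomain of the cell.

Sum (21) over the dyadic annuli inside radius $Cr$ and use (20). This gives $\delta^{-1}\|U-w\|_{1,K}^2\le CN^2r^\beta$.

Next, $|Lw-f_0|\le CN\delta^2$ if $r_*\ge\delta$, and $|Lw-f_0|\le CN$ otherwise. In either case $\|Lw-f_0\|_K^2\le CN^2\delta r\xi$. Lemma 2(a) then gives $\|\zeta\|_K^2\le CN^2\xi^{2\beta}\delta r\xi$, which is the bound used in Step 3 with $\kappa\simeq1$.

Finally, on these cells and their neighbours, (19), (21) and the choice of $w$ give
$$|u_0+w-u(z)|+\ell|\nabla(u_0+w)|\le CN\xi^\beta.$$
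Here $u(z)=0$ if $z\in\partial\Omega$, and $|g_N|/\delta\le N\le CN\lambda\xi^\beta$. So the remaining faces also satisfy the loss bound of Step 3 with $\kappa\simeq1$.

The total contribution of these cells is at most $CN^2r_*^\beta\le CN^2h^{2k}$. ∎

### A.7 Proof of Theorem 3

Let $v$ be any cellwise $H^2$ function. At each node $x_F$, remove its value and flux jumps by a one-sided function
$$Z_F=(z_0+z_1t)\chi(t),\qquad t=|x-x_F|/\delta_F.$$
Here $\chi$ is a fixed cutoff equal to one near zero. We choose the side and the cutoff so that the support lies in one subdomain with parameter $\delta_F$ and does not reach its far end. At boundary nodes take $z_1=0$. Then
$$\|Z_F\|_2^*\le C\big(|[v]|+\delta_F^{-1}|[av']|\big)(x_F).$$
At most $C\lambda_i$ of the supports overlap at any point of $\Omega_i$. Hence $\|\sum_FZ_F\|_2^*\le CJ_1(v)^{1/2}$. The last assertion of Lemma 3, applied to $v-\sum_FZ_F$, gives
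$$\|v\|_2^*\le C\big(\|Lv\|_0^*+J_1(v)^{1/2}\big).\tag{22}$$
For $v=u$ only the interface nodes contribute, so the overlap is bounded. The same argument then gives $\|u\|_2^*\le CN_0$, where $N_0$ is the data norm in Theorem 3.

In both regimes,
$$\|G_K\|_{L^2\to L^2}\le\big(b_K+\pi^2\delta_K^2/|K|^2\big)^{-1}\le C.$$
Also $|q_K|\le Ch$, so $H_K=I+O(h)$ is uniformly invertible for small $h$. Put $V=c_1A_1+c_2A_2+G_Kf$. The series in (3) telescopes:
$$(L_K+q_K)H_KV=f+q_K(-G_Kq_K)^{k-1}V.$$
Since $|b-b_K-q_K|\le Ch^k$, we obtain $\|Lu_\theta-f\|_K\le Ch^k\|u_\theta\|_K$.

Apply (22) to $e=u_\theta-u$, for which $J_1(e)=\mathcal L_1(u_\theta)$. This gives
$$\|e\|_2^*\le Ch^k\big(N_0+\|e\|_0^*\big)+C\sqrt{\mathcal L_1(u_\theta)}.$$
For $h\le h_0$ the term containing $e$ on the right is absorbed, which proves the estimate.

On a mesh of $M$ cells, zero loss is a system of $2M$ linear equations in $2M$ coefficients. For zero data, the estimate forces $u_\theta=0$, and hence $c=0$ because $H_K$ is invertible. The system therefore has exactly one solution. ∎
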